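\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ee}{\mathbf{e}}

\title{Sharp approximation thresholds for tensor-network Born machines\\[.2cm]
\large\textit{what complex amplitudes and purification are worth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex Born machines can be arbitrarily more compact than real ones, and locally purified states (LPS) are more expressive than either. These facts concern exact representations. Glasser et al.\ asked what becomes of them when some error is allowed. We show that they turn into sharp thresholds at universal constants. A real Born machine of rank $2r$ loses at most one bit of log-likelihood to a complex one of rank $r$, whatever the number of variables. For $r\ge36$, no rank depending only on $r$ guarantees a smaller loss. Against an arbitrary LPS, a complex Born machine of polynomial rank loses at most $\gamma+\varepsilon$ nats, where $\gamma$ is Euler's constant. In R\'enyi divergence of every integer order at least two, we determine the best worst-case error available at polynomial rank and prove that improving it by any constant requires exponential rank. The $\chi^2$ thresholds are exactly $1/2$, $1$ and $2$ in the three comparisons. The log-likelihood thresholds are exponentially sharp as well, under a moment condition that the optimal models satisfy.
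\end{abstract}

\section{Introduction}

A tensor network can serve as a probabilistic model once its output is made non-negative. A Born machine does this by squaring a single real or complex amplitude. A locally purified state sums many squared amplitudes, as a quantum circuit does when its ancillas are discarded. Glasser, Sweke, Pancotti, Eisert and Cirac \cite{glasser} compared these factorizations. They concluded that complex Born machines are preferable to real ones, and LPS to both. Their theorems concern exact equality of distributions, and they left the approximate comparison open. Since a trained model never equals its target, the approximate comparison is the one relevant to model selection.

Later work strengthened the exact results. Loconte, Mengel and Vergari \cite{loconte} and Wang and Van den Broeck \cite{wang} proved exponential lower bounds for a single real squared circuit. The known lower bounds on square-root rank behind such results \cite{fawzi,leewei} use the arithmetic of square roots of primes and do not survive a constant error. The complex analogue is the phaseless rank \cite{goucha}. On the approximate side, many separations between tensor ranks disappear in suitable $p$-norms \cite{dkn}. There are also compression methods for hidden Markov models \cite{sundar} and approximation guarantees under spectral-gap assumptions \cite{li}. To our knowledge, earlier work does not determine how well a Born machine of polynomial rank can approximate a general LPS, or a real Born machine a complex one.

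We obtain three results.
\begin{itemize}
\item \textbf{The loss is bounded by a constant.} Giving up complex numbers costs at most $\log2$ nats per sample. Giving up purification costs at most $\gamma+\varepsilon$ nats, with a polynomial increase in rank. These are totals over all the variables.
\item \textbf{The constants are thresholds.} In every R\'enyi divergence of integer order $\alpha\ge2$, our constructions are optimal until the rank becomes exponential. The same holds for log-likelihood among models whose likelihood ratio obeys a moment bound.
\item \textbf{Complex amplitudes are worth exactly one bit.} In the setting of \cite{glasser}, where one rank is to be bounded by a function of the other, the worst-case loss is exactly $\log2$. No moment bound is assumed here.
\end{itemize}
We do not prove the log-likelihood lower bound for polynomially growing rank without the moment bound. Our upper bounds apply to hidden Markov targets, but our lower bounds use other targets.

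Section~\ref{sec:models} fixes the models and the measures of error. Section~\ref{sec:pt} explains the origin of the constants, and Section~\ref{sec:results} states the results. Complete proofs are in the supplementary material.

\section{Tensor-network models and measures of error}\label{sec:models}

Let $\xi=(\xi_1,\dots,\xi_N)$ range over strings from a finite alphabet, with $N\ge2$. In the products below, the first factor is a row vector, the last is a column vector, and the others are $r\times r$ matrices. We call $r$ the rank. Padding with zeros increases it at will.
\begin{enumerate}
\item \textbf{Matrix product state (MPS):} a function $\psi(\xi)=A_1(\xi_1)\cdots A_N(\xi_N)$.
\item \textbf{Born machine (BM$_\R$, BM$_\C$):} a distribution proportional to $|\psi(\xi)|^2$, for a real or complex MPS $\psi$.
\item \textbf{Locally purified state (LPS):} a distribution of the form
\[
P(\xi)=\sum_{\beta_1,\dots,\beta_N}\big|A_1^{\beta_1}(\xi_1)\cdots A_N^{\beta_N}(\xi_N)\big|^2 ,
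\]
with complex entries and finitely many values for each $\beta_i$.
\end{enumerate}
Born machines of rank $r$ and hidden Markov models with $r$ states are LPS of rank $r$ \cite{glasser}.

Throughout, $P$ is the target, $Q$ is the model, and $X=Q/P$ is their likelihood ratio, viewed as a random variable under $P$. Logarithms are natural. For integers $\alpha\ge2$ we use
\[
\KL(P\|Q)=-\E_P\log X,\qquad
\I_\alpha(Q\|P)=\sum_\xi \frac{Q(\xi)^\alpha}{P(\xi)^{\alpha-1}} .
\]
The first quantity is the excess negative log-likelihood. The second equals $\E_PX^\alpha$ if $Q$ vanishes wherever $P$ does, and is infinite otherwise. The R\'enyi divergence of order $\alpha$ is $(\alpha-1)^{-1}\log\I_\alpha$, and $\chi^2(Q\|P)=\I_2-1$.

\section{Relationship to random projections and the Porter--Thomas law}\label{sec:pt}

A sum of $k$ real squares is the squared length of a vector in $\R^k$. A Born machine has only $\ell$ real squares available, with $\ell=1$ over $\R$ and $\ell=2$ over $\C$. Projecting the vector onto a random $\ell$-dimensional subspace and rescaling multiplies its squared length by
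\[
Z_{\ell,k}=\tfrac{k}{\ell}\,(\theta_1^2+\dots+\theta_\ell^2),\qquad \theta\text{ uniform on the unit sphere of }\R^k .
\]
For $(\ell,k)=(1,2)$ this is $2\cos^2\vartheta$, with $\vartheta$ a uniform angle. As $k\to\infty$ it tends to the squared modulus of a standard real or complex Gaussian, $g_\R$ or $g_\C$. These limits are the Porter--Thomas laws \cite{porter}. They also account for the appearance of $\gamma$ in the cross-entropy of random quantum circuits \cite{boixo}.

Table~\ref{tab} lists our three comparisons. Each has a variable $Z$ of mean one and a constant $\kappa=-\E\log Z$.

\begin{table}[h]
\centering
\caption{The three comparisons and their constants.}\label{tab}
\smallskip
\begin{tabular}{lllcccc}
\toprule
 & Target & Model & $Z$ & $\kappa$ & $\E Z^\alpha$ & $\chi^2$ threshold\\
\midrule
I & BM$_\C$ & BM$_\R$ & $2\cos^2\vartheta$ & $\log 2$ & $2^{-\alpha}\binom{2\alpha}{\alpha}$ & $1/2$\\[2pt]
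II & LPS & BM$_\C$ & $|g_\C|^2$ & $\gamma$ & $\alpha!$ & $1$\\[2pt]
III & LPS & BM$_\R$ & $g_\R^2$ & $\gamma+\log2$ & $(2\alpha-1)!!$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Approximate expressive power of Born machines}\label{sec:results}

The first proposition says that the constants of Table~\ref{tab} can always be approached at polynomial rank.

\begin{proposition}\label{p:upper}
Let $P$ be a target of rank $r$ on $N$ variables, and let $K\ge1$ be an integer. In comparisons I, II and III respectively, put
\[
(R,\varepsilon)=(2r,\,0),\qquad (Kr,\,N/K),\qquad (2Kr,\,N/K).
\]
\begin{enumerate}
\item[(a)] For every data distribution $P'$ supported within the support of $P$, some model of rank $R$ has $\E_{P'}\log(P/Q)\le\kappa+\varepsilon$. In particular, $\KL(P\|Q)\le\kappa+\varepsilon$ is attainable.
\item[(b)] For every integer $\alpha\ge2$, some model of rank $R$ has $\I_\alpha(Q\|P)\le e^{\alpha^2\varepsilon}\,\E Z^\alpha$.
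\item[(c)] For every $\varepsilon'>0$ there is $\Gamma=\Gamma(\varepsilon')$ such that, whenever $\alpha\ge2$ and $\alpha^2\varepsilon\le1$, some model of rank $R$ has both $\KL(P\|Q)\le\kappa+\varepsilon+\varepsilon'$ and $\I_\alpha(Q\|P)\le(\Gamma\alpha)^\alpha$.
\end{enumerate}
\end{proposition}

Part (a) applies to the empirical distribution of any data set. For example, the optimal training loss of real Born machines of rank $2r$ exceeds that of complex ones of rank $r$ by at most one bit per sample. The construction applies a tensor-train random projection \cite{rakhshan} to the purification indices; see also \cite{ahle}.

A general Born machine need not resemble a projection of the target, because it can choose the sign or phase of each amplitude freely. Our main result is that this freedom does not improve the constants.

\begin{proposition}\label{p:lower}
Fix a comparison, one of the statements below, and its parameters. There are $c>0$ and an infinite family of targets, of rank $r$ on $N\le r^{1/c}$ binary variables, such that the statement holds for every model $Q$ of rank at most $2^{cr}$.
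\begin{enumerate}
\item[(a)] Given an integer $\alpha\ge2$ and $\varepsilon>0$: \ $\I_\alpha(Q\|P)\ge\E Z^\alpha-\varepsilon$.
\item[(b)] Given $\Gamma\ge1$ and $\varepsilon>0$, with a suitable integer $\alpha=\alpha(\Gamma,\varepsilon)$: \ if $\I_\alpha(Q\|P)\le(\Gamma\alpha)^\alpha$, then $\KL(P\|Q)\ge\kappa-\varepsilon$.
\item[(c)] Given $\Gamma>1$: \ the inequalities $P/\Gamma\le Q\le\Gamma P$ do not hold everywhere.
\end{enumerate}
\end{proposition}

Thus every LPS has a complex Born machine of rank $O(Nr/\varepsilon)$ with $\chi^2\le1+\varepsilon$, whereas $\chi^2\le1-\varepsilon$ can require rank $2^{\Omega(r)}$ with $N$ polynomial in $r$. Proposition~\ref{p:upper}(c) and Proposition~\ref{p:lower}(b) give the same kind of threshold for log-likelihood within one class of models. That class contains every model with $Q\le\Gamma P$.

If the rank of the model does not grow with $N$, no condition on the model is needed.

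\begin{proposition}\label{p:bounded}
\leavevmode
\begin{enumerate}
\item[(a)] There is a sequence of complex Born machines $P_j$ of rank $36$ such that every sequence of real Born machines $Q_j$ of bounded rank satisfies
\[
\liminf_j\KL(P_j\|Q_j)\ge\log2,\qquad \liminf_j \tfrac12\|P_j-Q_j\|_1\ge1/\pi .
\]
Consequently, for all $r\ge36$ and $R\ge2r$, with the supremum taken over all $N$,
\[
\sup_{P\in\mathrm{BM}_\C\text{ of rank }r}\ \ \inf_{Q\in\mathrm{BM}_\R\text{ of rank }R}\ \KL(P\|Q)=\log 2 .
\]
\item[(b)] In comparisons II and III, for every $\varepsilon>0$ there is a sequence of LPS $P_j$ of constant rank such that every sequence of models $Q_j$ of bounded rank has $\liminf_j\KL(P_j\|Q_j)\ge\kappa-\varepsilon$.
\end{enumerate}
\end{proposition}

The two lower bounds share one idea. The target is a product of many independent blocks. Each block has weight $|z|^2$, where $z\in\R^k$ is a bilinear function of its two halves plus an offset. A typical sample contains blocks in which $|z|$ is very small, so a good model must reproduce the cone $|z|$ near its tip.

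Moments of a low-rank amplitude, conditioned on $z$, vary slowly with $z$. This step is in the spirit of reductions from rank to polynomial degree \cite{sherstov,lrs}. It cannot suffice alone, since it applies to LPS as well. The further step is to show that the kernel of a conditional covariance matrix moves smoothly at most points. It follows that near $z=0$ the amplitude behaves like $Wz$, where the $\ell\times k$ matrix $W$ is independent of the direction of $z$. The likelihood ratio therefore behaves like $|W\theta|^2$, and the best choice of $W$ is the projection of Section~\ref{sec:pt}.

\section{Conclusion}

The advantages of complex amplitudes and of purification survive approximation, and their size is governed by the constants of Table~\ref{tab}. For $\chi^2$ and the other integer-order R\'enyi divergences, these constants mark the boundary between polynomial and exponential rank. For log-likelihood at fixed ranks, the advantage of complex amplitudes is exactly one bit.

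The main remaining question is whether the moment condition in Proposition~\ref{p:lower}(b) can be dropped. Our proof uses it to make the model vanish on the zeros of the target and to control rare large values of $Q/P$. Handling such rare values resembles a problem of matrix rigidity, where there has been recent progress \cite{alman,rigid}. We also leave open the optimal constants for hidden Markov targets.

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of the upper bounds}

Proposition~\ref{p:upper} follows from a random construction.

\begin{lemma}\label{l:sketch}
In the setting of Proposition~\ref{p:upper} there is a random function $T$, the squared modulus of an MPS of rank $R$ over the field of the model, with the following properties. It vanishes where $P$ does. At every other $\xi$, the ratio $Y=T(\xi)/P(\xi)$ satisfies
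\[
\E Y=1,\qquad \E\log Y\ge-\kappa-\varepsilon,\qquad \E Y^\alpha\le e^{\alpha^2\varepsilon}\E Z^\alpha\quad(\alpha=2,3,\dots).
\]
\end{lemma}

\begin{proof}
The real part of a complex MPS is a real MPS of twice the rank, as one sees by writing complex numbers as real $2\times2$ matrices. In comparison I, write $P=|\psi|^2$ and take $T=2(\mathrm{Re}\,e^{i\vartheta}\psi)^2$ with $\vartheta$ uniform. Then $Y$ has the law of $Z$.

For an LPS, take independent circular complex Gaussian matrices $G_i^\beta$. Their size is $1\times K$ for $i=1$, $K\times1$ for $i=N$, and $K\times K$ otherwise. Their entries have variance $1/K$ for $i<N$ and variance $1$ for $i=N$. The tensors $\sum_\beta A_i^\beta(\xi_i)\otimes G_i^\beta$ define an MPS of rank $Kr$,
\[
\psi(\xi)=\sum_{\beta}V_\beta\,G_1^{\beta_1}\cdots G_N^{\beta_N},\qquad V_\beta=A_1^{\beta_1}(\xi_1)\cdots A_N^{\beta_N}(\xi_N).
\]
Here $\|V\|^2=P(\xi)$, so $\psi$ vanishes where $P$ does.

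Fix $\xi$ and carry out the sums over $\beta_1,\beta_2,\dots$ in order. Each of the first $N-1$ steps multiplies the current array, arranged as a matrix, by a fresh Gaussian matrix with $K$ rows. By the singular value decomposition, its squared norm is multiplied by $\sum_j\lambda_jY_j$. The probability vector $\lambda$ is determined by the earlier steps. Given those steps, the $Y_j$ are independent Gamma variables of shape $K$ and mean one, so
\[
\E\log Y_j\ge-1/K,\qquad \E Y_j^\alpha=\prod_{i<\alpha}(1+i/K)\le e^{\alpha^2/K}.
\]
By Jensen's inequality the same bounds hold, conditionally, for $\sum_j\lambda_jY_j$. The last step returns the norm of the array times an independent $g_\C$. Take $T=|\psi|^2$ in comparison II and $T=2(\mathrm{Re}\,\psi)^2$ in comparison III.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $S=\sum_\xi T(\xi)$ and $Q=T/S$. Then $\E S=1$, and $S>0$ almost surely.

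(a) We have $\E_{P'}\log(P/Q)=\log S-\E_{P'}\log(T/P)$. Its expectation is at most $\kappa+\varepsilon$.

(b) Since $\E S^\alpha\ge1$, the variable $\E_P(T/P)^\alpha-e^{\alpha^2\varepsilon}(\E Z^\alpha)S^\alpha$ has non-positive expectation. Choose an outcome at which it is non-positive and divide by $S^\alpha$.

(c) As $\KL\ge0$, we have $\E\log S\ge-\kappa-\varepsilon\ge-2$. Also $\E\max(\log S,0)\le1$. Hence $\Pr[S<e^{-t}]\le3/t$. By Markov's inequality, $\E_P(T/P)^\alpha\le te\,\E Z^\alpha$ except with probability $1/t$. Outside these two exceptional events,
\[
\I_\alpha(Q\|P)\le te\,e^{t\alpha}(2\alpha)^\alpha ,
\]
and some outcome there has $\KL(P\|Q)\le(\kappa+\varepsilon)/(1-4/t)$. Choose $t$ large in terms of $\varepsilon'$.
\end{proof}

\section{The hard targets}

Let $k\ge2$ and $b,m\ge1$ be integers, and let $n$ be a power of two. Put $L=2^b$, $M=L^2$ and $H=2nM$. A \emph{block} is a triple $(x,s,y)$, written in binary in this order, with
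\[
x,y\in\{0,\dots,L-1\}^{k\times n},\qquad s\in\{-H,\dots,H-1\}^k .
\]
Define vectors $\sigma,a\in\mathbb Z^k$ and $z\in\R^k$ by
\[
\sigma_j(x,y)=\sum_{i=1}^nx_{ji}y_{ji},\qquad a=\sigma-s,\qquad z=a/M .
\]
Note that $|z|^2\le9kn^2$. Let $p$ be the distribution on blocks proportional to $|z|^2$. The target is $P=p^{\otimes m}$, on $N=O(mknb)$ bits.

Each $z_j$ is a real MPS of rank $n+2$. The state holds the constant $1$, the partial values of $x_{j1},\dots,x_{jn}$, and an accumulator, and each bit updates it linearly. Take the direct sum over $j$ and use $j$ as the purification index at the end of each block. This shows that $P$ is an LPS of rank
\[
r=k(n+2).
\]
For $k=2$, multiplying $z_1+iz_2$ over the blocks shows that $P$ is a complex Born machine of the same rank.

Now let $Q$ be a model of rank $R$, and identify its field with $\R^\ell$. Fix all blocks except the $i$th, at values $\xi_{-i}$ of positive probability. After rescaling, the amplitude becomes a function
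\begin{equation}\label{e:block}
f(x,s,y)=U_{x,s}\,v_y,\qquad U_{x,s}\in\R^{\ell\times D},\quad v_y\in\R^D,\quad D=\ell R,
\end{equation}
for which $X=|f|^2/|z|^2$ whenever $z\ne0$. We call $D$ the \emph{width} of $f$, the pairs $(x,s)$ \emph{rows}, and the values $y$ \emph{columns}. We write $\A_\eta$ for the annulus $\eta/2\le|z|\le\eta$.

For a function $\varphi$ on $[0,\infty)$ define
\[
\varphi_*=\inf_{W\in\R^{\ell\times k}}\E_\theta\,\varphi(|W\theta|^2).
\]

\begin{lemma}\label{l:sym}
Let $W$ be a random $\ell\times k$ matrix independent of $\theta$, with $c=\E|W\theta|^2<\infty$. For convex $\varphi$ we have $\E\varphi(|W\theta|^2)\ge\E\varphi(cZ_{\ell,k})$. Moreover, in comparisons II and III, $\E Z_{\ell,k}^\alpha\to\E Z^\alpha$ and $-\E\log Z_{\ell,k}\to\kappa$ as $k\to\infty$.
\end{lemma}

\begin{proof}
By rotation invariance, $|W\theta|^2$ has the law of $\sum_{j\le\ell}\lambda_j\theta_j^2$, where the $\lambda_j$ are the eigenvalues of $WW^{\mathsf T}$ in random order. Each has mean $kc/\ell$. Apply Jensen's inequality with $\theta$ fixed.

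For the limits, $Z$ has the law of $Z_{\ell,k}$ times an independent $\chi^2_k/k$ variable. The moments of the latter tend to $1$, and its expected logarithm tends to $0$.
\end{proof}

\section{Proof of the exponential lower bounds}

Proposition~\ref{p:lower} is proved through Lemmas~\ref{l:fourier}--\ref{l:chain}. Fix $k,\ell,\alpha$ and let $n\to\infty$. Put $\rho=\cos(\pi/8)$, and choose $\beta>0$ with $4^{\beta(k+13\alpha)}\rho<1$. Set
\[
b=\lfloor\beta n\rfloor,\qquad \zeta=M^{-13\alpha},\qquad \tau=M^{-4\alpha},\qquad \eta=n^{-(k+2\alpha+3)} .
\]
Then $M=2^{\Theta(n)}$, and $(2H)^k\rho^n\le\zeta/2$ for large $n$. Constants $C$ depend only on $k,\ell,\alpha$, and $\ee(t)=e^{2\pi it}$.

Expectations over a block are uniform unless indicated otherwise. For an integer vector $a$ with $|a|_\infty\le M$, let $\E_a$ denote the uniform expectation conditioned on $\sigma-s=a$. This event has probability $(2H)^{-k}$, and conditioning on it leaves $(x,y)$ uniform. If we put
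\[
J_g(x,t)=(2H)^k\,\E_y\big[g(y)\,\mathbf 1\{\sigma(x,y)=t\}\big],
\]
then
\begin{equation}\label{e:fiber}
\E_a\big[u(x,s)g(y)\big]=\E_{x,s}\big[u(x,s)J_g(x,s+a)\big].
\end{equation}

\subsection{Conditional moments vary slowly}

\begin{lemma}\label{l:fourier}
If $\omega\in[-\frac12,\frac12]^k$ and $|\omega|_\infty\ge1/M$, then the operator $g\mapsto\E_y[g(y)\ee(\omega\cdot\sigma(x,y))]$ has norm at most $\rho^n$ from $L^2(y)$ to $L^2(x)$.
\end{lemma}

\begin{proof}
The operator is a tensor product of $kn$ contractions with scalar kernels $\ee(\omega_jxy)$, where $0\le x,y<L$. It suffices to bound such a factor by $\rho$ when $|\omega_j|\ge L^{-2}$.

Choose $0\le i,i'<b$ with $2^{i+i'}|\omega_j|\in[\frac14,\frac12]$. In the associated bilinear form, fix every binary digit except digit $i$ of $x$ and digit $i'$ of $y$. Up to diagonal unitaries, the remaining operator is
\[
\frac12\begin{pmatrix}1&1\\1&w\end{pmatrix},\qquad w=\ee(2^{i+i'}\omega_j).
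\]
Its squared norm is $(2+|1+w|)/4\le(2+\sqrt2)/4=\rho^2$. Average over the fixed digits and apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l:smooth}
The following hold for large $n$.
\begin{enumerate}
\item[(a)] If $g(y)$ is real and $|g|\le1$, there are real polynomials $\tilde J_g(x,\cdot)$ of degree at most $n^2$ with
\[
\E_x\max_{t\in\mathbb Z^k,\ |t|_\infty\le2H}|J_g(x,t)-\tilde J_g(x,t)|\le\zeta .
\]
\item[(b)] Let $G=\sum_ic_iu_i(x,s)g_i(y)$ be real, with $|u_i|,|g_i|\le1$ and $\sum_i|c_i|\le M$. There is a smooth real function $F_G$ on $\R^k$ with $|\E_aG-F_G(a/M)|\le M\zeta$ for $|a|_\infty\le M$. Its partial derivatives of orders $0$ to $2\alpha+1$ are bounded by $Cn^k\,\E|G|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Insert $\mathbf 1\{\sigma=t\}=\int_{[-1/2,1/2]^k}\ee(\omega\cdot(\sigma-t))\,d\omega$. By Lemma~\ref{l:fourier}, the region $|\omega|_\infty\ge1/M$ contributes at most $\zeta/2$ to the error in (a), and at most $M\zeta/2$ in (b). The volume of the remaining region, multiplied by $(2H)^k$, is $(8n)^k$.

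For (a), in that region $|2\pi\omega\cdot t|\le8\pi kn$. Replace $\ee(-\omega\cdot t)$ by its Taylor polynomial of degree $n^2-1$ and take real parts. The added error is at most $(8n)^k(8\pi kn)^{n^2}/(n^2)!\le\zeta/2$.

For (b), take
\[
F_G(z)=\mathrm{Re}\,(2H)^k\int_{|\omega|_\infty<1/M}\E\big[G\,\ee(\omega\cdot(\sigma-s))\big]\,\ee(-M\omega\cdot z)\,d\omega
\]
and differentiate under the integral.
\end{proof}

The next lemma will control the kernel of a polynomial matrix without any spectral gap. Write $\Delta_jw(s)=w(s+e_j)-w(s)$.

\begin{lemma}\label{l:rational}
Let $w:\R^k\to[-1,1]$ be a ratio of real polynomials of degree at most $d$, whose denominator has no real zero. Let $s$ be uniform on a translate of $\{-H,\dots,H-1\}^k$, and let $\lambda\ge1$. With probability at least $1-Cd/\lambda$,
\[
|\Delta_jw(s)|\le\lambda/H\quad\text{and}\quad|\Delta_i\Delta_jw(s)|\le\lambda^2/H^2\qquad\text{for all }i,j .
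\]
\end{lemma}

\begin{proof}
Let $u$ be a rational function of degree at most $2d$ without real poles, and let $\bar u$ be its truncation to $[-B,B]$. On each axis-parallel line, $u$ has $O(d)$ intervals of monotonicity, so $\bar u$ has total variation $O(dB)$. Hence $\E|\Delta_i\bar u(s)|=O(dB/H)$, and
\[
\Pr\big[|\Delta_i\bar u(s)|>\lambda B/H\big]=O(d/\lambda).
\]
Apply this first with $(u,B)=(w,1)$, at $s$ and at each $s+e_i$. Then apply it with $(u,B)=(\Delta_jw,\lambda/H)$. Outside the first exceptional events, this truncation changes nothing at $s$ or $s+e_i$.
\end{proof}

\subsection{A low-rank amplitude is linear near the zeros of a block}

\begin{lemma}\label{l:block}
There is $\delta=\delta(k,\ell,\alpha)>0$ with the following property. Let $\varphi$ be a fixed polynomial of degree at most $\alpha$ that is non-negative on $[0,\infty)$. Let $f$ have the form \eqref{e:block} with width $D\le M^\delta$. Suppose that $f=0$ wherever $z=0$, and that $\E|f|^{2\alpha}\le n^{2\alpha+2}$. Then, uniformly in $f$,
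\[
\E_p\big[\varphi(|f|^2/|z|^2)\ \big|\ z\in\A_\eta\big]\ge\varphi_*-o(1).
\]
\end{lemma}

\begin{proof}
Write $Y\lesssim Y'$ if $Y\le M^{C\delta}Y'$ for large $n$. This notation absorbs constants and powers of $n$ and $D$. We choose $\delta$ so that all the exponents $C\delta$ below are less than $1/2$.

To \emph{erase} a row or a column is to set its $U_{x,s}$ or $v_y$ to zero. Erasing preserves the hypotheses. We erase a fraction $O(M^{-\delta})$ of the rows and columns, and account for this in the last step.

\smallskip\noindent\emph{Step 1: bounded factors.}
Take as the coordinates of $v$ an Auerbach basis of their span in $L^{2\alpha}(y)$. This is a basis of unit vectors whose coordinate functionals also have norm one. Each entry of $U_{x,s}$ is then at most $\|f(x,s,\cdot)\|_{2\alpha}$ in absolute value. So the entries of $U$ and $v$ have $L^{2\alpha}$ norm at most $n^2$.

Erase the rows and columns having an entry larger than $M^{3\delta}$ in absolute value. By Markov's inequality they form a fraction at most $M^{-\delta}$. Now $\|U\|,|v|\lesssim1$ everywhere.

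\smallskip\noindent\emph{Step 2: the kernel of the covariance.}
Let $\Sigma_x(t)=J_{vv^{\mathsf T}}(x,t)$, defined entrywise. Since $f$ vanishes when $\sigma=s$,
\begin{equation}\label{e:kernel}
U_{x,s}\,\Sigma_x(s)=0 .
\end{equation}
Lemma~\ref{l:smooth}(a) gives symmetric polynomial matrices $\tilde\Sigma_x(t)$ of degree at most $n^2$ such that
\[
\mathrm{err}(x)=\max_{|t|_\infty\le2H}\|\Sigma_x(t)-\tilde\Sigma_x(t)\|
\]
has mean $\lesssim\zeta$, and hence at most $\tau^3$. Erase the rows with $\mathrm{err}(x)>\tau^2$, a fraction at most $\tau$.

Define an approximate projector onto the kernel by
\[
\Pi_x(t)=\tau^2\big(\tau^2+\tilde\Sigma_x(t)^2\big)^{-1}.
\]
Its entries are rational functions of degree at most $2Dn^2$. They have no real poles and are bounded by one. Let $\mathcal H=\{0,\dots,2\alpha\}^k$. For each $x$, apply Lemma~\ref{l:rational} with $\lambda=M^{5\delta}$ to every entry, at every point $s+h$ with $h\in\mathcal H$. Erase the rows at which one of its conclusions fails. They form a fraction at most $CD^3n^2/\lambda\le M^{-\delta}$.

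From now on we drop the subscripts. On the surviving rows, telescoping gives
\begin{equation}\label{e:affine}
\|\Delta_j\Pi(s)\|\lesssim M^{-1},\qquad
\Big\|\Pi(s)-\Pi(s+h)+\sum_jh_j\Delta_j\Pi(s)\Big\|\lesssim M^{-2}\quad(h\in\mathcal H).
\end{equation}

\smallskip\noindent\emph{Step 3: linearity at the lattice scale.}
Let $W=W(x,s,y)$ be the $\ell\times k$ matrix with columns $-M\,U\Delta_j\Pi(s)\,v$. Then $\|W\|\lesssim1$. For $h\in\mathcal H$,
\[
f-\frac{Wh}{M}=U\big(1-\Pi(s)\big)v+U\Big(\Pi(s)-\Pi(s+h)+\sum_jh_j\Delta_j\Pi(s)\Big)v+U\Pi(s+h)v .
\]
All three terms vanish on erased rows. We bound them on the others.

For the first term, \eqref{e:kernel} gives $\|U\tilde\Sigma(s)\|\lesssim\tau^2$. Also $1-\Pi=\tilde\Sigma\cdot\tilde\Sigma(\tau^2+\tilde\Sigma^2)^{-1}$, and the last factor has norm at most $1/\tau$. So the first term is $\lesssim\tau$. The second term is $\lesssim M^{-2}$ by \eqref{e:affine}.

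For the third term, $\|\Pi\tilde\Sigma\Pi\|\le\tau$, and therefore $\|\Pi\Sigma\Pi\|\le2\tau$ at $s+h$. By \eqref{e:fiber}, $\E_h|U\Pi(s+h)v|^2\lesssim\tau$. This term is also $\lesssim1$ pointwise, so its $L^{2\alpha}$ norm under $\E_h$ is $\lesssim\tau^{1/(2\alpha)}=M^{-2}$.

Thus $Mf-Wh$ has $L^{2\alpha}$ norm $\lesssim M^{-1}$ under $\E_h$. For $1\le q\le\alpha$ it follows that
\[
\big|M^{2q}\,\E_h|f|^{2q}-\E_h|Wh|^{2q}\big|\lesssim M^{-1}.
\]
Both $|Wh|^{2q}$ and $|f|^{2q}$ are polynomials in $v_y$, with coefficients $\lesssim1$ that depend only on the row. So Lemma~\ref{l:smooth}(b) applies to them. Applied to $|Wh|^{2q}$, it lets us replace $\E_h$ by $\E_0$ at a cost $\lesssim M^{-1}$. Define the homogeneous polynomial $\Psi_q(u)=\E_0|Wu|^{2q}$ on $\R^k$. We have shown that
\begin{equation}\label{e:micro}
\big|M^{2q}\,\E_h|f|^{2q}-\Psi_q(h)\big|\lesssim M^{-1}\qquad(h\in\mathcal H).
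\end{equation}

\smallskip\noindent\emph{Step 4: from the lattice scale to the annulus.}
Let $\Theta_q$ be the Taylor polynomial of degree $2q$ at the origin of $F_G$, for $G=|f|^{2q}$. By Lemma~\ref{l:smooth}(b),
\begin{equation}\label{e:taylor}
\big|\E_a|f|^{2q}-\Theta_q(a/M)\big|\le Cn^{k+2\alpha+2}\,|a/M|^{2q+1}+M\zeta\qquad(|a|_\infty\le M).
\end{equation}
Consider the polynomial $u\mapsto M^{2q}\Theta_q(u/M)-\Psi_q(u)$, of degree at most $2q$. By \eqref{e:micro} and \eqref{e:taylor}, it is $\lesssim M^{-1}$ in absolute value on the fixed grid $\mathcal H$. By interpolation, so are its coefficients. It is therefore $\lesssim|a|^{2q}/M$ at every nonzero integer point $a$.

Use this in \eqref{e:taylor} and divide by $|a/M|^{2q}$. For $a/M\in\A_\eta$ we obtain
\[
\Big|\E_a\big(|f|^2/|z|^2\big)^q-\Psi_q(a/|a|)\Big|\le M^{C\delta-1}+Cn^{k+2\alpha+2}\eta+M^{2\alpha+1}\zeta=o(1).
\]
Hence, uniformly on the annulus,
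\[
\E_a\varphi(|f|^2/|z|^2)=\Psi(a/|a|)+o(1),\qquad\text{where }\Psi(\theta)=\E_0\varphi(|W\theta|^2).
\]

Under $p$ conditioned on $\A_\eta$, the point $a$ has weight proportional to $|a|^2$, and given $a$ the expectation is $\E_a$. On the sphere, $\Psi$ has supremum and Lipschitz constant $\lesssim1$. Comparing the lattice sum with an integral, the average of $\Psi(a/|a|)$ differs from $\E_\theta\Psi(\theta)$ by $\lesssim1/(M\eta)=o(1)$. Finally, $\E_\theta\Psi(\theta)\ge\varphi_*$ by definition.

\smallskip\noindent\emph{Step 5: the erased entries.}
Under $\E_a$ the column is uniform, so it is erased with probability $o(1)$. Apply Lemma~\ref{l:smooth}(b) to the indicator of the erased rows. It bounds their probability under $\E_a$ by $Cn^kM^{-\delta}+M\zeta=o(1)$. Since $\varphi\ge0$, restoring the erased entries lowers the expectation by at most $\varphi(0)\cdot o(1)$.
\end{proof}

\subsection{From one block to the chain}

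Let $\pi_\eta=p(z\in\A_\eta)$. Counting lattice points gives $\pi_\eta\ge C^{-1}(\eta/n)^{k+2}$. Take $m=\lceil n/\pi_\eta\rceil$ blocks, so that $N$ is polynomial in $n$.

\begin{lemma}\label{l:chain}
Let $\varphi$ be a fixed polynomial of degree $\alpha$ with positive leading coefficient. Uniformly over models $Q$ of rank at most $M^\delta/\ell$ that vanish wherever $P$ does,
\[
\E_P\,\varphi(X)\ge\varphi_*-o(1).
\]
\end{lemma}

\begin{proof}
By adding a constant, assume that $\varphi\ge0$ on $[0,\infty)$. We may also assume that $\E_P\varphi(X)\le\varphi_*$, which gives $\E_PX^\alpha=O(1)$.

For each $i$, with probability $1-O(1/n)$ over $\xi_{-i}$, we have $\E_P[X^\alpha\mid\xi_{-i}]\le n$. In that case the function \eqref{e:block} satisfies
\[
\E|f|^{2\alpha}\le(9kn^2)^\alpha\,\E_P[X^\alpha\mid\xi_{-i}]\le n^{2\alpha+2},
\]
and Lemma~\ref{l:block} applies.

Let $Y_i$ indicate that block $i$ has $z\in\A_\eta$, and put $\bar m=m\pi_\eta\ge n$. Let $Y_i'$ indicate that $\sum_{j\ne i}Y_j\le\bar m+\bar m^{2/3}$. It depends only on $\xi_{-i}$, and it equals one with probability $1-o(1)$ by Chebyshev's inequality. We always have $\sum_iY_iY_i'\le\bar m+\bar m^{2/3}+1$. Conditioning on $\xi_{-i}$ in the $i$th term gives
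\[
(1+o(1))\,\bar m\,\E_P\varphi(X)\ \ge\ \sum_i\E_P\big[Y_iY_i'\varphi(X)\big]\ \ge\ \bar m\,(\varphi_*-o(1)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
In all three parts we may assume that $Q$ vanishes wherever $P$ does, so that $\E_PX=1$. Since $r=k(n+2)$, Lemma~\ref{l:chain} covers all ranks up to $2^{cr}$, and $N\le r^{1/c}$, for some $c>0$.

In comparison I take $k=2$. In the other comparisons take $k\ge3$, large enough in parts (a) and (b) for the limits in Lemma~\ref{l:sym} to hold within $\varepsilon/2$. Write $Z'=Z_{\ell,k}$.

\smallskip
(a) Let $\mu=\E Z'^\alpha$ and $\varphi(t)=t^\alpha-\alpha\mu t$. By Lemma~\ref{l:sym},
\[
\varphi_*\ge\inf_{t\ge0}\mu(t^\alpha-\alpha t)=\mu-\alpha\mu .
\]
Lemma~\ref{l:chain} now gives $\E_PX^\alpha\ge\mu-o(1)$.

\smallskip
(b) For small $\varepsilon_0>0$ let $\Phi(t)=t-1-\log(t+\varepsilon_0^2)$. This function is convex, and $\KL(P\|Q)\ge\E_P\Phi(X)$. We have $tZ'+\varepsilon_0^2\le(t+\varepsilon_0)(Z'+\varepsilon_0)$ and $t-1-\log(t+\varepsilon_0)\ge-\varepsilon_0$. So Lemma~\ref{l:sym} gives
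\begin{equation}\label{e:phistar}
\Phi_*\ge-\varepsilon_0-\E\log(Z'+\varepsilon_0).
\end{equation}

We majorize $\Phi$ by a polynomial. The function $g(u)=-\log(u^2+\varepsilon_0^2)$ is even and Lipschitz. By Jackson's theorem there is a constant $C_0=C_0(\varepsilon_0)$ such that, for large $B$ and $\alpha=\lceil C_0B\rceil$, some even polynomial $g_1$ of degree at most $2\alpha-2$ satisfies $g\le g_1\le g+\varepsilon_0$ on $[-B,B]$.

Put $g_2(u)=B^2(2u/B)^{2\alpha}$. For large $B$ we have $|g_1|\le B^2$ on $[-B,B]$. Chebyshev's bound on the growth of polynomials then gives $|g_1|\le g_2/4$ outside this interval. There we also have $|g(u)|\le u^2\le g_2(u)/4$.

Define $\varphi$ by $\varphi(u^2)=u^2-1+g_1(u)+g_2(u)$. It has degree $\alpha$ and positive leading coefficient, and
\[
\Phi(t)\le\varphi(t)\le\Phi(t)+\varepsilon_0+2g_2(\sqrt t)\qquad(t\ge0).
\]
The moment hypothesis gives $\E_P\,g_2(\sqrt X)\le B^2(4\Gamma\alpha/B^2)^\alpha$. Fix $B$ so large that this is at most $\varepsilon_0$. By Lemma~\ref{l:chain},
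\[
\KL(P\|Q)\ge\varphi_*-3\varepsilon_0-o(1)\ge\Phi_*-3\varepsilon_0-o(1).
\]
By \eqref{e:phistar}, this exceeds $\kappa-\varepsilon$ when $\varepsilon_0$ is small and $n$ is large.

\smallskip
(c) Let $u(t)$ be the increasing affine map sending $[1/\Gamma,\Gamma]$ onto $[-1,1]$. Take $\varphi=u^\alpha$ with $\alpha$ even. If $P/\Gamma\le Q\le\Gamma P$, then $\E_P\varphi(X)\le1$.

Consider any $W$. If $\|W\|^2\ge4\Gamma$, then $|W\theta|^2\ge2\Gamma$ on a spherical cap of fixed size. Otherwise, $W$ has a kernel because $\ell<k$, and $|W\theta|^2\le1/(2\Gamma)$ on a cap of fixed size. Hence $\varphi_*\ge c_1(1+c_2)^\alpha$, where $c_1,c_2>0$ depend only on $k$ and $\Gamma$. For large $\alpha$ this exceeds $1$, contradicting Lemma~\ref{l:chain}.
\end{proof}

\section{Proof of the lower bounds at bounded rank}

Here the model need not vanish on the zeros of the target. Compactness replaces the quantitative estimates and identifies the entire limiting law of the likelihood ratio.

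\begin{lemma}\label{l:limit}
Fix $k$, $\ell$, $R$ and a power of two $n\ge2k+5$. Let $b,m\to\infty$, and choose any models $Q$ of rank $R$. Every subsequential weak limit $\mu$ of the law of $X$ is the law of $|W\theta|^2$, for a random $\ell\times k$ matrix $W$ independent of $\theta$.
\end{lemma}

\begin{proof}
Since $\E_PX\le1$, the limit $\mu$ is a probability measure on $[0,\infty)$.

\smallskip\noindent\emph{Step 1: a limiting block.}
Choose $i$ uniformly and draw $\xi_{-i}$ from $P$. This gives a random function $f$ as in \eqref{e:block}. Its uniform mean square is at most $9kn^2\,Q(\xi_{-i})/P(\xi_{-i})$, whose expectation is at most $9kn^2$. Take the coordinates of $v$ orthonormal, padding $U$ and $v$ with zeros if necessary. Then $U$ and $v$ have bounded expected second moments.

Regard $f$ as a function of continuous variables $x,y\in[0,1)^{k\times n}$ and $s\in[-2n,2n)^k$, through $(\lfloor Lx\rfloor,\lfloor Ms\rfloor,\lfloor Ly\rfloor)$. In these variables, $\sigma(x,y)-s$ differs from $z$ by $O(1/L)$. From now on we write $z=\sigma(x,y)-s$.

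For a given $f$, let $\mathfrak a$ and $\mathfrak b$ be the laws of $(x,s,U)$ and $(y,v)$ under the uniform measure. The random pairs $(\mathfrak a,\mathfrak b)$ are tight by the moment bounds. Pass to a subsequence along which they converge in distribution, and keep the same notation for the limit. Its marginals on $(x,s)$ and on $y$ are still uniform.

Fix $\eta\in(0,1)$. The probability $\pi_\eta=p(z\in\A_\eta)$ tends to a positive limit. Conditioning a uniformly chosen block on $\A_\eta$ multiplies $P$ by the density $\sum_iY_i/(m\pi_\eta)$, where $Y_i$ indicates this event in block $i$. This density is within $(m\pi_\eta)^{-1/2}$ of $1$ in $L^1(P)$. So the conditioned law of $X$ also tends to $\mu$.

The boundary of $\A_\eta$ is a null set. Therefore, for bounded Lipschitz $\chi$ and every $\eta\in(0,1)$,
\begin{equation}\label{e:shell}
\int\chi\,d\mu=\E_{(\mathfrak a,\mathfrak b)}\int\chi\big(|Uv|^2/|z|^2\big)\,w_\eta(z)\,d(\mathfrak a\otimes\mathfrak b).
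\end{equation}
Here $w_\eta$ is proportional to $|z|^2\mathbf 1_{\A_\eta}$ and has mean one under the uniform measure.

\smallskip\noindent\emph{Step 2: regularity.}
Fix a pair $(\mathfrak a,\mathfrak b)$ and a bounded Borel function $g(v)$. Push $g\,d\mathfrak b$ forward under $y\mapsto\sigma(x,y)$. The Fourier transform of the result is
\[
\int\E_{\mathfrak b}[g\mid y]\,\ee(\omega\cdot\sigma(x,y))\,dy .
\]
By Plancherel's theorem, the scalar kernel $\ee(\omega_jxy)$ has norm at most $|\omega_j|^{-1/2}$ on $L^2[0,1]$. So this transform has $L^2(x)$ norm at most $\|g\|_\infty\min(1,|\omega|_\infty^{-n/2})$. Since $n/2>k+2$, the pushforward has a $C^2$ density for almost every $x$. The supremum of that density is integrable in $x$.

Taking $g=1$, we can write the law of $(\sigma(x,y),v)$ under $\mathfrak b$ as $(4n)^{-k}\,dt\,\nu_{x,t}(dv)$, with finite measures $\nu_{x,t}$. Put $\hat v=v/(1+|v|)$. Apply the preceding paragraph also to a countable dense subset of $C_c(\R^D)$ and to the entries of $\hat v\hat v^{\mathsf T}$. For almost every $x$ we obtain a set of $t$ of full measure on which
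\begin{itemize}
\item the map $t\mapsto\nu_{x,t}$ is weakly continuous, and
\item $\int\hat v\hat v^{\mathsf T}d\nu_{x,t}$ agrees with a positive semidefinite $C^2$ function $\Sigma_x(t)$.
\end{itemize}

Let $h$ have density proportional to $|h|^2$ on $\A_1$. Under the uniform measure, $z$ has density $(4n)^{-k}$ on the unit ball. So the inner integral in \eqref{e:shell} equals
\begin{equation}\label{e:blow}
\int d\mathfrak a\ \E_h\int\chi\Big(\frac{|Uv|^2}{\eta^2|h|^2}\Big)\,\nu_{x,s+\eta h}(dv).
\end{equation}
We let $\eta\to0$ along a fixed sequence. Almost surely, $s$ and all the points $s+\eta h$ lie in the set of full measure above. Limits pass through the outer integrals by dominated convergence.

\smallskip\noindent\emph{Step 3: the amplitude vanishes at $z=0$.}
By \eqref{e:shell}, the average of $\min(1,|Uv|^2)$ over the weighted annulus is at most $\int\min(1,\eta^2t)\,d\mu(t)$, which tends to zero. By weak continuity, the same average tends to
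\[
\E_{(\mathfrak a,\mathfrak b)}\int d\mathfrak a\int\min(1,|Uv|^2)\,\nu_{x,s}(dv).
\]
Hence $U\Sigma_x(s)=0$ almost surely.

\smallskip\noindent\emph{Step 4: linearity.}
Almost surely, $s$ is a Lebesgue density point of the set
\[
E=\{t:\operatorname{rank}\Sigma_x(t)=\operatorname{rank}\Sigma_x(s)\}.
\]
For $t$ near $s$, let $\Pi(t)$ be the spectral projector of $\Sigma_x(t)$ for the eigenvalues that tend to zero as $t\to s$. It is $C^2$ near $s$, and $U=U\Pi(s)$ by Step 3.

The $C^2$ function $\operatorname{Tr}\Pi(t)\Sigma_x(t)$ vanishes on $E$ near $s$. Because $E$ has density one at $s$, its Taylor polynomial of degree two at $s$ is zero. Thus, for $t=s+\eta h$,
\[
\int|\Pi(t)\hat v|^2\,d\nu_{x,t}=o(\eta^2).
\]
Now write
\[
\frac{Uv}{\eta}=U\,\frac{\Pi(s)-\Pi(t)}{\eta}\,v+(1+|v|)\,\frac{U\Pi(t)\hat v}{\eta}.
\]
The measures $\nu_{x,t}$ converge weakly to $\nu_{x,s}$, so they are tight, and the last term tends to zero in measure. The other term converges in law to $Wh$, where $W$ has columns $-U\,\partial_j\Pi(s)\,v$ and $v$ is distributed according to $\nu_{x,s}$.

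So \eqref{e:blow} tends to $\int d\mathfrak a\int\nu_{x,s}(dv)\,\E_\theta\chi(|W\theta|^2)$. Taking $\chi=1$ shows that the mixing measure has mass one. Averaging over $(\mathfrak a,\mathfrak b)$ in \eqref{e:shell} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bounded}]
Take $b=m=j$. The laws of $X$ are tight, and every subsequential limit $\mu$ has mean at most one. By Lemmas~\ref{l:limit} and~\ref{l:sym}, every convex non-increasing $\Phi$ satisfies
\[
\int\Phi\,d\mu\ge\E\Phi(Z_{\ell,k}).
\]
Apply this to $\Phi(t)=(1-t)_+$ and to $\Phi(t)=-\log(t+\varepsilon_0)$. Both are continuous, and $\Phi(X)$ is uniformly integrable because $\E_PX\le1$. We have $\frac12\|P-Q\|_1=\E_P(1-X)_+$ and $\KL(P\|Q)\ge-\E_P\log(X+\varepsilon_0)$. Letting $\varepsilon_0\to0$ gives
\[
\liminf_j\tfrac12\|P_j-Q_j\|_1\ge\E(1-Z_{\ell,k})_+,\qquad
\liminf_j\KL(P_j\|Q_j)\ge-\E\log Z_{\ell,k}.
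\]

For (a), take $\ell=1$, $k=2$ and $n=16$, so that $r=36$. Since $Z_{1,2}=1+\cos2\vartheta$, the two bounds are $1/\pi$ and $\log2$. Proposition~\ref{p:upper}(a) supplies the matching upper bound on the supremum. For (b), take $k$ large and use the limit in Lemma~\ref{l:sym}.
\end{proof}

\end{document}
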